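# AN ELEMENTARY PROOF OF THE BONNANS–COMINETTI THEOREM ON PERTURBED SEMI-INFINITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonnans and Cominetti expanded the value of a perturbed semi-infinite program to second order, and its approximate solutions to first order, when the contact set is finite or is a finite union of subintervals of a real index interval. They assume a unique unperturbed solution, existence and boundedness of perturbed solutions, directional qualification, a solvable linearized problem, a strong second-order condition, and Lipschitz, quadratic growth, and epiconvergence conditions on the constraints.

We prove their theorem in full from Taylor's formula, compactness, and elementary convexity in $\mathbb R^n$. A translation along one vector gives both the upper and the lower estimate of the value. The proof needs no second-order tangent sets, metric regularity, second-order duality, or extremal multipliers.

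**Key words.** semi-infinite programming, sensitivity analysis, value function, directional constraint qualification, epilimits

**AMS subject classifications.** 49K40, 90C31, 90C34

## 1. Introduction

We consider the family of problems

$$(P_u)\qquad \min_x\{f(x,u): G(x,u)_\omega\ge0\ \ \forall\omega\in\Omega\},$$

where $(\Omega,\rho)$ is a compact metric space and $(f,G):\mathbb R^n\times\mathbb R_+\to\mathbb R\times C(\Omega)$ is of class $C^2$. As $u$ moves away from $0$, the binding constraints move in $\Omega$. This adds to the second variation of the optimal value a term that the Hessian of the Lagrangian does not contain, the envelope-like effect of Kawasaki [12].

The main theorem of Bonnans and Cominetti [5, Thm. 6.1] accounts exactly for this term. Under the hypotheses listed in the abstract, the second derivative of the value is the value of an auxiliary problem $(Q)$, and the solutions of $(Q)$ describe the first-order behavior of the solutions of $(P_u)$. Their proof uses the Banach space theory of [3], [4] and the formula of Cominetti and Penot [8] for the second-order tangent sets to the positive cone of $C(\Omega)$. Their lower estimate passes through a dual problem, the Krein–Milman theorem, and the finite support of extremal multipliers.

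The closest later work, and the simplest other route that we know, is the theory of second-order regularity of Bonnans, Cominetti, and Shapiro [6]; see also [7], and [13] for a related notion for sets in finite dimension. In [6] it is applied to semi-infinite programs whose contact set is a smooth manifold. To deduce the theorem of [5] from it one needs three things: the abstract expansion theorem, which rests on a metric regularity result under directional qualification; the formula of [8]; and a verification of second-order regularity.

Here only a counterpart of the last step remains. Let $\hat d$ be the direction in the qualification condition and let $d$ solve the linearized problem. Translation along $\hat d-d$ increases, at a uniform rate, every effective constraint of the second-order subproblem attached to $d$. It therefore turns feasible points of that subproblem into strictly feasible ones. These define parabolas that are feasible for $(P_u)$ without any correction, which gives the upper estimate. It also turns almost feasible points into feasible ones, which gives the lower estimate.

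Our contribution is this shortening, and most of the ingredients have known sources. The qualification condition goes back to Gollan [10], and the fact that it qualifies the subproblem underlies the duality results of [1], [3]. Parabolic paths are those of Ben-Tal and Zowe [2]. Lemma 2.2 is John's separation argument [11], and §4 is the standard argument by contradiction (cf. [1], [3], [9]). In §5, the comparison of a feasible sequence with the feasible set of the subproblem is the idea of [6], and the localization at distance $O(u)$ from a contact point comes from [5]. No result of these papers is assumed.

Section 2 treats the linearized problem. Sections 3, 4, and 5 give the upper estimate, the stability of approximate solutions, and the lower estimate. The theorem is stated and proved in §6.

## 2. Directional qualification and multipliers

We write $F(P)$, $v(P)$, $S(P)$ for the feasible set, value, and solution set of a problem $(P)$, and $F(u)$, $v(u)$, $S(u)$ in the case of $(P_u)$. For a bounded measure $\lambda$ on $\Omega$ let

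$$\mathcal L(x,\lambda,u):=f(x,u)+\langle\lambda,G(x,u)\rangle.$$

A *multiplier* at $x\in F(u)$ is a measure $\lambda\le0$ with $\mathcal L'_x(x,\lambda,u)=0$ and $\langle\lambda,G(x,u)\rangle=0$. The last condition says that $\lambda$ is supported on the zeros of $G(x,u)$.

Fix $x_0\in S(0)$, let $\Lambda_0$ be its set of multipliers, and put

$$g:=G(x_0,0),\qquad Z_0:=\{\omega:g(\omega)=0\},\qquad a:=f'_x(x_0,0),\qquad A:=G'_x(x_0,0),$$

$$\ell(d):=f'(x_0,0)(d,1),\qquad h_d:=G'(x_0,0)(d,1).$$

The linear form $e\mapsto(Ae)(\omega)$ is denoted $A_\omega$. The linearized problem and its dual are

$$(L)\quad\min_d\{\ell(d):h_d\ge0\text{ on }Z_0\},\qquad\qquad(D)\quad\max_{\lambda\in\Lambda_0}\mathcal L'_u(x_0,\lambda,0).$$

The qualification condition is

$$(DCQ)\qquad h_{\hat d}>0\ \text{ on }Z_0\ \text{ for some }\hat d\in\mathbb R^n.$$

For $d\in S(L)$, let $I_d:=\{\omega\in Z_0:h_d(\omega)=0\}$. On this compact set $A(\hat d-d)=h_{\hat d}>0$. Hence some multiple $e_d$ of $\hat d-d$ satisfies

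$$Ae_d\ge1\quad\text{on }I_d.\tag{1}$$

The *lower epilimit* at $p$ of a family of functions $(\varphi_u)_{u>0}$ is $\liminf_{(u,\omega)\to(0^+,p)}\varphi_u(\omega)$.

**LEMMA 2.1.** *Let $\varphi_u$ be real functions on a compact metric space $K$ whose lower epilimit is everywhere positive. Then there is $\gamma>0$ such that $\varphi_u\ge\gamma$ on $K$ for all small $u$. This applies to $\varphi_u=y/u+w$ when $y,w\in C(K)$, $y\ge0$, and $w>0$ on the zeros of $y$.*

*Proof.* Otherwise $\varphi_{u_k}(\omega_k)<1/k$ for some $u_k\downarrow0$ and $\omega_k\in K$, and the lower epilimit is nonpositive at a limit point of $(\omega_k)$. In the special case, the lower epilimit is $+\infty$ where $y>0$ and at least $w$ where $y=0$. □

**LEMMA 2.2.** *If (DCQ) holds and $S(L)\ne\emptyset$, then $S(D)\ne\emptyset$ and $v(D)=v(L)$.*

*Proof.* Take $d\in S(L)$. Every $\lambda\in\Lambda_0$ satisfies

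$$\mathcal L'_u(x_0,\lambda,0)=\ell(d)+\langle\lambda,h_d\rangle\le v(L),$$

with equality if $\lambda$ is supported on $I_d$. It suffices to find such a multiplier.

No vector $e$ has $ae<0$ and $Ae>0$ on $I_d$. Indeed, Lemma 2.1 applied to $h_d/u+Ae$ on $Z_0$ would make $d+ue$ feasible for $(L)$ for small $u$, with cost below $\ell(d)$. By separation, the convex hull of the compact set $\{-a\}\cup\{A_\omega:\omega\in I_d\}$ contains $0$. Thus

$$\alpha_0a=\sum_{i=1}^m\alpha_iA_{\omega_i},\qquad\omega_i\in I_d,\quad\alpha_i\ge0,\quad\sum_{i=0}^m\alpha_i=1.$$

Evaluating at $e_d$ and using (1) shows that $\alpha_0\ne0$. Take $\lambda=-\sum_{i\ge1}(\alpha_i/\alpha_0)\delta_{\omega_i}$, where $\delta_\omega$ is the Dirac mass at $\omega$. □

## 3. Upper estimates

Suppose that $S(L)\neq\emptyset$. The quantities to be estimated are

$$\Delta(x,u):=\frac{f(x,u)-v(0)-uv(L)}{u^2/2},\qquad q(u):=\frac{v(u)-v(0)-uv(L)}{u^2/2}.$$

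As in [5], for $d\in S(L)$ we set

$$\Psi_f(z,d):=az+f''(x_0,0)(d,1)(d,1),\qquad\Psi_G(z,d):=Az+G''(x_0,0)(d,1)(d,1),$$

$$\Xi(d,u):=\frac{g+uh_d}{u^2/2},$$

and we let $\tau_d$ be the lower epilimit of $\Xi(d,u)$. The auxiliary problems are

$$(L_d)\qquad\min_z\{\Psi_f(z,d):\Psi_G(z,d)+\tau_d\ge0\text{ on }\Omega\},$$

$$(Q)\qquad\min\{v(L_d):d\in S(L)\}.$$

Let $x=x_0+ud+\frac{u^2}2z$, where $d\in S(L)$ is fixed, $u\downarrow0$, and $z$ may vary provided that $uz\to0$. Since $(x-x_0,u)/u\to(d,1)$, Taylor's formula gives

$$\Delta(x,u)=\Psi_f(z,d)+o(1),\tag{2}$$

$$\frac{G(x,u)}{u^2/2}=\Psi_G(z,d)+\Xi(d,u)+o(1)\quad\text{uniformly on }\Omega.\tag{3}$$

We control $\Xi$ by Shapiro's growth condition [14] and a Lipschitz condition:

$$(QGC)\qquad g(\omega)\ge c\operatorname{dist}(\omega,Z_0)^2\ \text{ on }\Omega,\ \text{ for some }c>0;$$

$$(Lip)\qquad\omega\mapsto G'(x_0,0)_\omega\ \text{ is Lipschitz}.$$

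**LEMMA 3.1.** *Assume (QGC) and (Lip), and let $d\in S(L)$. Then $\tau_d$ is bounded below and equals $+\infty$ outside $I_d$. Moreover, there is $R$ such that, for small $u$,*

$$\Xi(d,u)_\omega<0\quad\Longrightarrow\quad0<\operatorname{dist}(\omega,Z_0)\le Ru.$$

*Proof.* At a point outside $I_d$, either $g$ or $h_d$ is positive. Near that point $g+uh_d$ is at least a positive multiple of $u$ for small $u$, so $\tau_d=+\infty$ there.

If $Z_0=\emptyset$, then $\Xi(d,u)>0$ for small $u$ and we are done. Otherwise, let $\kappa$ be a Lipschitz constant of $h_d$ and put $s:=\operatorname{dist}(\omega,Z_0)/u$. Since $h_d\ge0$ on $Z_0$, we have $h_d(\omega)\ge-\kappa su$, and so

$$\Xi(d,u)_\omega\ge2s(cs-\kappa).$$

The right-hand side is at least $-\kappa^2/(2c)$, and it is negative only if $0<s<\kappa/c$. □

We can now state the inequality on which both estimates rest. Under (DCQ), (QGC), and (Lip), for $d\in S(L)$, $z\in\mathbb R^n$, and $\varepsilon\ge0$,

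$$\Psi_G(z+\varepsilon e_d,d)+\tau_d\ \ge\ \Psi_G(z,d)+\tau_d+\varepsilon\quad\text{on }\Omega.\tag{4}$$

On $I_d$ this is (1), and elsewhere both sides are $+\infty$. The translation changes the cost $\Psi_f$ by $\varepsilon\,ae_d$.

**PROPOSITION 3.2.** *Assume (DCQ), (QGC), and (Lip), and let $d\in S(L)$. Then $v(L_d)<+\infty$. For each real $\alpha>v(L_d)$ there is $z$ such that $x_u:=x_0+ud+\frac{u^2}2z$ satisfies $x_u\in F(u)$ and $\Delta(x_u,u)<\alpha$ for all small $u$. Consequently,*

$$\limsup_{u\downarrow0}q(u)\le v(Q)<+\infty.\tag{5}$$

*Proof.* Since $\tau_d$ is bounded below, (4) shows that a large multiple of $e_d$ is feasible for $(L_d)$. Choose $z\in F(L_d)$ with $\Psi_f(z,d)<\alpha$. After adding a small positive multiple of $e_d$ to $z$, we have in addition $\Psi_G(z,d)+\tau_d>0$ on $\Omega$. By (3), this function is the lower epilimit of $2G(x_u,u)/u^2$. Lemma 2.1 then gives feasibility, and (2) gives the bound on the cost. Since $q(u)\le\Delta(x_u,u)$, taking the infimum over $\alpha$ and $d$ yields (5). □

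## 4. Stability of approximate solutions

Let $C:=\{e\in\mathbb R^n:ae\le0,\ Ae\ge0\text{ on }Z_0\}$ be the critical cone. The strong second-order condition is

$$(SOC)\qquad\max_{\lambda\in S(D)}\mathcal L''_{xx}(x_0,\lambda,0)ee>0\quad\text{for all }e\in C\setminus\{0\}.$$

**PROPOSITION 4.1.** *Assume (DCQ), (SOC), and $S(L)\ne\emptyset$. Let $u_k\downarrow0$ and $x_k\in F(u_k)$, with $x_k\to x_0$ and $\Delta(x_k,u_k)$ bounded above. Then $d_k:=(x_k-x_0)/u_k$ is bounded, its limit points lie in $S(L)$, and $\Delta(x_k,u_k)$ is bounded below.*

*Proof.* Put $r_k:=1+|d_k|$. First-order expansions of $f$ and $G$ give

$$\ell(d_k)\le v(L)+o(r_k),\qquad h_{d_k}\ge o(r_k)\ \text{ on }Z_0.\tag{6}$$

Let $\lambda\in S(D)$. At $(x_0,\lambda,0)$ we have $\mathcal L=v(0)$, $\mathcal L'_x=0$, and, by Lemma 2.2, $\mathcal L'_u=v(L)$. Expanding the right-hand side of $f(x_k,u_k)\ge\mathcal L(x_k,\lambda,u_k)$ in $(x,u)$ therefore gives

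$$\Delta(x_k,u_k)\ge\mathcal L''(x_0,\lambda,0)(d_k,1)(d_k,1)+o(r_k^2).\tag{7}$$

If $(d_k)$ is unbounded, pass to a subsequence with $r_k\to\infty$ and $d_k/r_k\to e\ne0$. Dividing (6) by $r_k$ gives $e\in C$. Dividing (7) by $r_k^2$ gives $\mathcal L''_{xx}(x_0,\lambda,0)ee\le0$ for every $\lambda\in S(D)$, contrary to (SOC).

Thus $(r_k)$ is bounded. The other two assertions now follow from (6) and (7), since $S(D)\ne\emptyset$. □

## 5. Lower estimates

The family $\Xi(d,u)$ *epiconverges* if its epigraphs converge, in the Painlevé–Kuratowski sense, to that of $\tau_d$. In that case, whenever $\tau_d(p)$ is finite and $u_k\downarrow0$, there are points $\omega_k$ with

$$\omega_k\to p,\qquad\Xi(d,u_k)_{\omega_k}\to\tau_d(p).\tag{8}$$

The two kinds of contact set allowed in [5] are the following:

- (i) $Z_0$ is finite;
- (ii) $\Omega$ is a real interval and $Z_0$ is a finite union of intervals.

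Let $B$ be $Z_0$ in case (i), and the set of endpoints of the components of $Z_0$ in case (ii). In both cases,

$$B\text{ is finite, and}\quad\operatorname{dist}(\omega,Z_0)=\operatorname{dist}(\omega,B)\ \text{ for }\omega\notin Z_0.\tag{9}$$

**PROPOSITION 5.1.** *Assume (DCQ), (QGC), (Lip), and (i) or (ii). Let $d\in S(L)$ be such that $\Xi(d,u)$ epiconverges. If $u_k\downarrow0$, $x_k\in F(u_k)$, and $(x_k-x_0)/u_k\to d$, then*

$$\liminf_k\Delta(x_k,u_k)\ge v(L_d).$$

*Proof.* Write $x_k=x_0+u_kd+\frac{u_k^2}2z_k$, so that $u_kz_k\to0$, and put $w_k:=\Psi_G(z_k,d)$. By (3) and feasibility, there are numbers $\eta_k\to0$ with

$$w_k+\Xi(d,u_k)\ge-\eta_k\quad\text{on }\Omega.\tag{10}$$

We claim that there are numbers $\varepsilon_k\ge0$, tending to $0$, with

$$w_k+\tau_d\ge-\varepsilon_k\quad\text{on }\Omega.\tag{11}$$

Outside $I_d$ we have $\tau_d=+\infty$, and on $I_d$ we have $\Xi(d,u_k)=0$. So (10) gives $w_k+\tau_d\ge-\eta_k$ wherever $\tau_d\ge0$.

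Now let $\tau_d(p)<0$. This value is finite by Lemma 3.1, so we can choose $\omega_k$ as in (8). For large $k$ we have $\Xi(d,u_k)_{\omega_k}<0$, and Lemma 3.1 and (9) provide $p_k\in B$ with $\rho(\omega_k,p_k)\le Ru_k$. Then $p_k\to p$, and since $B$ is finite, $p_k=p$ eventually. Thus $p\in B$ and $\rho(\omega_k,p)\le Ru_k$ for large $k$.

Let $M$ be a Lipschitz constant of $\omega\mapsto A_\omega$. Since $G''(x_0,0)(d,1)(d,1)$ is continuous on $\Omega$,

$$|w_k(\omega_k)-w_k(p)|\le MRu_k|z_k|+o(1)\to0.$$

Evaluating (10) at $\omega_k$ and using (8), we obtain $\liminf_k\,[w_k(p)+\tau_d(p)]\ge0$. All such points $p$ lie in the finite set $B$, so (11) follows.

By (4) and (11), $z_k+\varepsilon_ke_d$ is feasible for $(L_d)$. Hence, by (2),

$$v(L_d)\le\Psi_f(z_k,d)+\varepsilon_k\,ae_d=\Delta(x_k,u_k)+o(1).\qquad\square$$

## 6. Conclusion

Two global hypotheses tie the solutions of $(P_u)$ to $x_0$:

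- (H1) $S(0)=\{x_0\}$;
- (H2) for small $u$, the sets $S(u)$ are nonempty and lie in a fixed ball.

As in [5], a *path* is a map $u\mapsto x_u$ with $x_u\to x_0$ as $u\downarrow0$. It is *$o(u^2)$-optimal* if $x_u\in F(u)$ for small $u$ and $f(x_u,u)\le v(u)+o(u^2)$. Derivatives of $v$ are taken from the right, and $v''(0)$ is the limit of $2[v(u)-v(0)-uv'(0)]/u^2$. Limit points refer to $u\downarrow0$.

**THEOREM 6.1** (Bonnans and Cominetti). *Assume (H1), (H2), (DCQ), (QGC), (Lip), (SOC), and $S(L)\ne\emptyset$. Assume also that $\Xi(d,u)$ epiconverges for every $d\in S(L)$, and that (i) or (ii) holds. Then:*

(a) *$v(Q)$ is finite, $v'(0)=v(L)$, $v''(0)=v(Q)$, and*

$$v(u)=v(0)+uv(L)+\frac{u^2}2v(Q)+o(u^2).$$

(b) *For every $o(u^2)$-optimal path, $x_u=x_0+O(u)$ and all limit points of $(x_u-x_0)/u$ lie in $S(Q)$. If $S(Q)=\{d\}$, then $x_u=x_0+ud+o(u)$.*

(c) *For every $d\in S(Q)$ there is an $o(u^2)$-optimal path $x_u=x_0+ud+o(u)$. In case (i), $S(L_d)$ is moreover nonempty.*

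(d) *If $\lambda_u$ is a multiplier at $x_u\in S(u)$, then $\lambda_u$ remains bounded as $u\downarrow0$, and its weak∗ limit points lie in $S(D)$.*

*Proof.* By (5), $\limsup_{u\downarrow0}v(u)\le v(0)$. A selection $x_u\in S(u)$ exists and is bounded by (H2). Its limit points are feasible for $(P_0)$ with cost at most $v(0)$, so they equal $x_0$ by (H1). Thus every such selection is an $o(u^2)$-optimal path, and in particular such paths exist.

*Parts* (a) *and* (b). Let $x_u$ be any $o(u^2)$-optimal path, so that $\Delta(x_u,u)=q(u)+o(1)$, and let $u_k\downarrow0$. By (5) and Proposition 4.1, the sequences $q(u_k)$ and $(x_{u_k}-x_0)/u_k$ are bounded. Pass to any subsequence along which the latter converges. Its limit $d$ lies in $S(L)$, and Proposition 5.1 and (5) give

$$v(Q)\le v(L_d)\le\liminf_kq(u_k)\le\limsup_kq(u_k)\le v(Q).$$

Hence $v(Q)$ is finite, $d\in S(Q)$, and $q(u_k)\to v(Q)$ along the subsequence. As the original sequence was arbitrary, $q(u)\to v(Q)$ and $x_u=x_0+O(u)$. This proves (a) and (b).

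*Part* (c). Let $d\in S(Q)$. For each integer $j\ge1$, Proposition 3.2 gives $z_j$ and $t_j>0$ such that, for $0<u\le t_j$, the point $x_0+ud+\frac{u^2}2z_j$ is feasible and has $\Delta<v(Q)+1/j$. Shrink the $t_j$ so that they decrease strictly to $0$ and $t_j|z_j|\to0$. Define

$$x_u:=x_0+ud+\frac{u^2}2z_j\qquad\text{for }t_{j+1}<u\le t_j.$$

Then $x_u=x_0+ud+o(u)$, and this path is $o(u^2)$-optimal by (a). In case (i), the constraints of $(L_d)$ are void outside the finite set $I_d$. So $(L_d)$ is an ordinary linear program with finite value, and it has a solution.

*Part* (d). Fix any $d\in\mathbb R^n$. By (b), $x_0+ud-x_u=O(u)$. At $x_u$, the function $\mathcal L(\cdot,\lambda_u,u)$ has value $v(u)$ and derivative zero. Since $f''$ and $G''$ are bounded near $(x_0,0)$,

$$\mathcal L(x_0+ud,\lambda_u,u)=v(u)+O(u^2)(1+\|\lambda_u\|).$$

Expand $f$ and $G$ on the left at $(x_0,0)$, use (a) on the right, subtract $v(0)$, and divide by $u$. This gives

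$$\ell(d)+\langle\lambda_u,\,g/u+h_d\rangle=v(L)+O(u)(1+\|\lambda_u\|).\tag{12}$$

First take $d=\hat d$. By Lemma 2.1, $g/u+h_{\hat d}\ge\gamma>0$ for small $u$. Since $\lambda_u\le0$, (12) yields

$$\gamma\|\lambda_u\|\le\ell(\hat d)-v(L)+O(u)(1+\|\lambda_u\|),$$

so $\lambda_u$ is bounded. Next take $d=0$. Then (12) reads

$$\mathcal L'_u(x_0,\lambda_u,0)+\langle\lambda_u,g\rangle/u=v(L)+O(u).$$

The first term is bounded and the second is nonpositive. Therefore

$$\langle\lambda_u,g\rangle=O(u),\qquad\mathcal L'_u(x_0,\lambda_u,0)\ge v(L)+O(u).$$

Also $\mathcal L'_x(x_0,\lambda_u,0)=O(u)$, because $\mathcal L'_x(x_u,\lambda_u,u)=0$. These three relations and $\lambda_u\le0$ pass to any weak∗ limit point $\lambda$. They give $\lambda\in\Lambda_0$ and $\mathcal L'_u(x_0,\lambda,0)\ge v(L)=v(D)$, that is, $\lambda\in S(D)$. □

**Concluding remarks.** The statement above contains [5, Thm. 6.1] and is slightly stronger. We did not use the Lipschitz continuity in $\omega$ of $G(x_0,0)$ or $G''(x_0,0)$. The provisos $v(Q)>-\infty$ in (a) and $S(L_d)\ne\emptyset$ in (c) are also unnecessary; conclusions of this kind are known under second-order regularity [6], [7].

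The alternative (i) or (ii) enters the estimates only through (9). Hence the theorem holds, with its other hypotheses unchanged, whenever some set $B$ satisfies (9). The argument does not cover arbitrary contact sets or the case $S(L)=\emptyset$, two questions raised at the end of [5].
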